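# Characterizing the Counting Queries with Size-Independent Error Bounds under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of counting queries admit private per-query error bounds whose tightness does not depend on the size of the domain or the workload. We work under $\rho$-zCDP with $\rho\le1$ and require the intervals for all queries to hold simultaneously. Suppose the class has the strong Erdős–Hajnal property, as range queries and halfspaces do in fixed dimension. Then every workload from it has intervals of root-mean-square length at most $\mathrm{polylog}(N)(\mathrm{OPT}+\rho^{-1/2})$. Here $N$ bounds the number of records, and OPT is the minimax error of answering that workload without error bounds. If the class lacks the property, then for every $N$ some weighted workload from it forces almost all intervals to be vacuous. Under approximate differential privacy with constant $\epsilon$ and small $\delta$, we give workloads of VC dimension at most two whose error bounds require $\Omega(\log^*n)$ records on domains of size $n$. Our mechanism is not computationally efficient.

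## 1 Introduction

A private release can be accurate on most of a workload and still leave the analyst unsure which answers to trust. If a query is a linear combination of queries measured with Gaussian noise, its error distribution is known. Mullins, Miklau and Sheldon [1] asked how to bound the error of the remaining, *unsupported* queries. Their mechanism SMEB estimates an upper bound on expected error without bias. It has no guarantee of tightness, and 77–80% of its per-query bounds held in their experiments. AIM [2] gives confidence bounds for its own marginals, and DP-PQD [3] tests individual queries. Neither is shown to be optimal for a workload.

The theory of query release does not settle the question either. Projection mechanisms have nearly optimal average error for each workload [4], and at constant accuracy their overhead is independent of the domain size [5]. These guarantees do not identify the accurate answers. Bounds on the maximum error [6, 7] apply to every query, but they grow with the domain and the workload. For thresholds, such growth is unavoidable [8]. We ask how much more it costs to know which answers are accurate than to produce them.

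**Contributions.** We answer this question for counting queries under $\rho$-zCDP with $\rho\le1$, for intervals that hold simultaneously and are judged by their root-mean-square length.

- We give a mechanism whose intervals are within a factor $O((h+1)(v+1)\log^4(N/\alpha))$ of $\mathrm{OPT}+\rho^{-1/2}$ on every weighted workload (Theorem 2). Here $\alpha$ is the failure probability, $v$ is the VC dimension, and $h$ is a parameter we call the cut exponent.
- Both parameters are needed. The number of records required for informative intervals under all weightings is polynomially equivalent to $h+v$ (Corollary 1).
- A query class admits informative intervals independently of domain and workload size exactly when it has the strong Erdős–Hajnal property. When it does, they cost only polylogarithmic factors (Theorem 4).

We also show that bounded VC dimension does not suffice under approximate differential privacy with small $\delta$, even when each bound need only hold individually (Theorem 5).

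## 2 Preliminaries

Let $\mathcal X$ be a domain of size $n$. A dataset is a vector of counts $x\in\mathbb N^{\mathcal X}$, and $N\ge2$ is a public bound on $\|x\|_1$. We write $e_j$ for the dataset with the single record $j$. Unless stated otherwise, a workload is a matrix $Q\in\{0,1\}^{m\times n}$, which we also treat as its set of rows. A probability distribution $\mu$ on the rows records their importance. For $f,f'\in\mathbb R^Q$, put $\langle f,f'\rangle=\sum_q\mu(q)f(q)f'(q)$ and $\|f\|_\mu=\langle f,f\rangle^{1/2}$.

A query *cuts* $S\subseteq\mathcal X$ if it is not constant on $S$. The VC dimension $v$ of $Q$ is the largest size of a set on which the queries realize every 0/1 pattern.

**Definition 1.** (Cut Exponent) The cut exponent of $Q$ is the least $h\ge0$ with the following property. For all distributions $\mu$ on $Q$ and $\nu$ on $\mathcal X$, there is a set $S$ with $\nu(S)\ge e^{-h}$ such that the queries cutting $S$ have $\mu$-mass at most $1/2$.

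Always $h\le\ln n$ and $v\le\log_2m$, but both can be far smaller (Appendix B).

A *query class* $\mathcal F$ is a family of 0/1 functions on a possibly infinite set. A workload from $\mathcal F$ restricts finitely many of them to a finite domain.

**Definition 2.** (Strong Erdős–Hajnal Property, weighted form; [9, 10]) A class $\mathcal F$ has this property if there is $\kappa>0$ such that, for every workload from $\mathcal F$ and all $\mu,\nu$, some submatrix $G\times S$ with $\mu(G),\nu(S)\ge\kappa$ is constant.

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record.

**Definition 3.** (Differential Privacy; [8, 11]) A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(x)\in E)\le e^\epsilon\Pr(\mathcal M(x')\in E)+\delta$ for all neighbors and events. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\gamma(\mathcal M(x)\|\mathcal M(x'))\le\rho\gamma$ for all neighbors and all $\gamma>1$.

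**Proposition 1** (zCDP Properties; [8, 12])**.**

1. *The parameter $\rho$ adds under adaptive composition and is preserved by postprocessing.*
2. *If the columns of $M$ have Euclidean norm at most $\Delta$, then $Mx+\sigma\Delta\,\mathcal N(0,\mathbb I)$ is $\frac1{2\sigma^2}$-zCDP.*
3. *Let $\Pi$ be a public distribution and let $s(x,B)$ have sensitivity one in $x$. Sampling $B$ with probability proportional to $\Pi(B)e^{-\epsilon s(x,B)/2}$ is $\frac{\epsilon^2}2$-zCDP.*
4. *If $\mathcal M$ is $\rho$-zCDP, then $\mathrm{KL}(\mathcal M(x)\|\mathcal M(x'))\le\rho\|x-x'\|_1^2$.*

### 2.2 Private Query Release with Error Bounds

Our benchmark is the best expected workload error when no error bounds are required:
$$\mathrm{OPT}=\inf_{\mathcal M\ \rho\text{-zCDP}}\ \max_{\|x\|_1\le N}\mathbb E\|\mathcal M(x)-Qx\|_\mu .$$

**Definition 4.** (Valid Intervals) A mechanism that outputs intervals $(I_q)_{q\in Q}$ is *$\alpha$-valid* if, for every $x$ with $\|x\|_1\le N$, it satisfies $\Pr(q^Tx\in I_q\text{ for all }q)\ge1-\alpha$. The *width* of an output is $(\sum_q\mu(q)|I_q|^2)^{1/2}$.

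Because validity is simultaneous, the analyst may decide which answers to use after seeing the intervals. An interval of length at least $N$ is *vacuous*.

Intervals bound the error of any released answers $\hat a$, such as the pseudoinverse reconstruction studied in [1]. Put $\hat\beta_q=\max_{y\in I_q}|y-\hat a_q|$. Whenever the intervals are correct,
$$|q^Tx-\hat a_q|\ \le\ \hat\beta_q\ \le\ |q^Tx-\hat a_q|+|I_q|. \tag{1}$$
Conversely, error bounds for the constant answers $0$ and $N$ yield an interval whose length is the sum of their two slacks. Bounding the error of arbitrary answers is therefore equivalent to releasing intervals, up to factors of two.

Interval midpoints, clipped to $[0,N]$, are themselves answers. Hence every $(1/N)$-valid $\rho$-zCDP mechanism has expected width at least $2(\mathrm{OPT}-1)$ on some dataset.

## 3 Measure-Enclose-Refine (MER) Mechanism

The MER mechanism, given in Algorithm 1, outputs valid intervals of nearly optimal width.

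**Example 1.** *Consider all two-dimensional range queries on $D$ ordered attributes, the running example of [1]. Here $h\le D\ln8$ and $v\le2D$. For any weights and any earlier answers, MER and (1) bound all errors simultaneously, with root-mean-square slack $O(D^2\log^4(N/\alpha))(\mathrm{OPT}+\rho^{-1/2})$. The overhead is the same however finely the attributes are discretized.*

**Measure.** Like SMEB, MER splits $Q$ into a supported part and a remainder. Let $a_j$ be column $j$ of $Q$. For $i=1,\dots,k$, choose the column $a_{j_i}$ farthest in $\|\cdot\|_\mu$ from the span of $u_1,\dots,u_{i-1}$, and call its distance $d_i$. Set $u_i=(a_{j_i}-\sum_{l<i}\langle u_l,a_{j_i}\rangle u_l)/d_i$, or $u_i=0$ if $d_i=0$. Define
$$\Gamma^2=\sum_{i\le k}d_i^2,\qquad M_{ij}=\sqrt i\,\langle u_i,a_j\rangle,\qquad U_{qi}=\frac{u_i(q)}{\sqrt i},\qquad R=Q-UM,\qquad b(q)=1+\Gamma\|U_q\|_2 ,$$
where $U_q$ is row $q$ of $U$. Measuring $M$ with Gaussian noise handles $UM$. The remainder $R$ is unsupported in general.

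**Enclose.** On a large domain, a private mechanism cannot afford to name individual records. MER instead names *cells*, which are nonempty sets that few queries cut. Lemma 3 gives a public distribution $\pi$ on cells under which every record is enclosed with probability at least $e^{-O(h\log N)}$. Let $o_S(q)=\max_{j,j'\in S}|R_{qj}-R_{qj'}|$.

A *band* is a pair $B=(c,w)$ of vectors in $\mathbb R^Q$. It *covers* $z\in\mathbb Z^{\mathcal X}$ if $|Rz-c|\le w$ entrywise. Bands are added componentwise, so a sum of bands covers the sum of the vectors they cover.

Define a distribution $\Pi_r$ on bands as follows. Draw independent cells $S_1,\dots,S_r\sim\pi$ and independent uniform signs $\sigma_i\in\{-1,0,1\}$. Let $f_i$ be the column of $R$ indexed by the first element of $S_i$. With entrywise operations, put
$$c=L\sum_i\sigma_if_i,\qquad w=L\Big(\sqrt{2\lambda\textstyle\sum_if_i^2}+6\lambda b+(1+\sqrt{2\lambda})\textstyle\sum_io_{S_i}\Big). \tag{2}$$

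**Refine.** A privately selected band need not cover $x$, but it covers a vector close to $x$. MER selects another band for the difference and repeats, halving the distance each time. The score is
$$\mathrm{dist}(x,B)=\min\big(\{N\}\cup\{\|z\|_1: z\in\mathbb Z^{\mathcal X},\ B\text{ covers }x-z\}\big).$$

---

**Algorithm 1:** Measure-Enclose-Refine (MER) Mechanism

**Data:** data vector $x$, workload $Q$, weights $\mu$, size bound $N$, budget $\rho\in(0,1]$, failure probability $\alpha\in(0,1/2]$

**Result:** intervals $(I_q)_{q\in Q}$

1. $T\leftarrow\lceil\log_2N\rceil$, $\ t\leftarrow3T+2$, $\ \epsilon\leftarrow\sqrt{\rho/T}$, $\ \lambda\leftarrow\ln(4(3N+1)^v/\alpha)$
2. $L\leftarrow\lceil\frac4\epsilon(ht+\ln(6T/\alpha))\rceil$. If $L>N$, return $[0,N]$ for every query.
3. $g\leftarrow\lfloor\rho^{-1/2}\rfloor$, $\ k\leftarrow\lfloor N/g\rfloor$, $\ p\leftarrow\lceil\log_2(N/L)\rceil$, $\ B\leftarrow(0,0)$
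4. **measure** $\tilde y\leftarrow Mx+\Gamma\rho^{-1/2}\mathcal N(0,\mathbb I)$
5. **for** $r=2^p,2^{p-1},\dots,1$: **select** $B'$ with probability proportional to $\Pi_r(B')\exp(-\frac\epsilon2\mathrm{dist}(x,B+B'))$, and set $B\leftarrow B+B'$
6. With $B=(c,w)$, **return** $I_q=(U\tilde y+c)(q)\pm\big(w(q)+(L+\sqrt{2\lambda/\rho})\,b(q)\big)$

---

Several ingredients have precedents. Separating a low-dimensional part from a remainder with short columns follows [4]. Representing data by a small sample is due to [13], and the score is of inverse sensitivity type [14]. Fitzsimons [7] combines a distance penalty with sparse approximations of nearby datasets. Our cells resemble the containers of [15], and $\pi$ plays the role of a probabilistic representation [16]. MER combines these ideas to obtain a separate radius for each query without a union bound over the domain or the workload.

The following theorems state its guarantees. All proofs are in Appendix A.

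**Theorem 1.** *MER is $\rho$-zCDP.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every counting workload $Q$, all weights $\mu$, and all $N\ge2$, $\rho\in(0,1]$ and $\alpha\in(0,1/2]$, MER is $\alpha$-valid and its width is always at most*
$$C(h+1)(v+1)\ln^4(N/\alpha)\Big(\min\{\mathrm{OPT},\ \sqrt N\rho^{-1/4}\}+\rho^{-1/2}\Big).$$
*Both theorems also hold for real workloads $Q\in[0,1]^{m\times n}$, with singleton cells and with $h,v$ replaced by $\ln n,\ln m$.*

## 4 Lower Bounds

Neither $h$ nor $v$ can be large if the intervals are to be informative under all weightings.

**Theorem 3.** *Let $\rho\le1$, and suppose $h\ge20N^2$ or $v\ge1280N^3$. Then there are weights $\mu$ for which every $0.1$-valid $\rho$-zCDP mechanism has expected width at least $N/4$ on some dataset.*

Let $N^*(Q)$ be the least $N\ge2$ such that, for every $\mu$, some $0.1$-valid $1$-zCDP mechanism always has width at most $N/5$. Theorems 2 and 3 immediately give the following.

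**Corollary 1.** *Every counting workload satisfies $\big((h+v)/1300\big)^{1/3}\le N^*(Q)\le\tilde O\big((h+1)^2(v+1)^2\big)$.*

For query classes there are only two possibilities.

**Theorem 4.** (Dichotomy) *Let $\mathcal F$ be a class of counting queries, and let $N\ge2$, $\rho\in(0,1]$ and $\alpha\in(0,1/2]$.*

1. *If $\mathcal F$ has the strong Erdős–Hajnal property, then every weighted workload from $\mathcal F$ has an $\alpha$-valid $\rho$-zCDP mechanism of width at most*
$$C_{\mathcal F}\ln^4(N/\alpha)\big(\min\{\mathrm{OPT},\sqrt N\rho^{-1/4}\}+\rho^{-1/2}\big),$$
*where $C_{\mathcal F}$ depends only on $\mathcal F$.*
2. *Otherwise, for every $\eta\in(0,1)$, there is a weighted workload from $\mathcal F$ on which every $\alpha$-valid $\rho$-zCDP mechanism fails as follows. On some dataset, with probability at least $1-\alpha-\eta$, the vacuous intervals have $\mu$-mass at least $1-\eta$.*

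The second case includes workloads that are trivial to answer. Let the queries be the lines of a projective plane of order $P$, with uniform weights. Lines are also a known hard case for pure private learning [17]. The all-zero answers have error at most $N/\sqrt P$ on every dataset. Yet as $P\to\infty$ with $N$ fixed, these workloads witness the second case (Appendix B). Almost every answer is exactly right, and almost none can be certified.

Approximate privacy removes this particular obstacle, because lines have bounded Littlestone dimension and can all be answered accurately [18]. Thresholds have unbounded Littlestone dimension, but Theorem 4 covers them. One might therefore expect every class of bounded VC dimension to admit error bounds under approximate privacy. This is false, even for bounds that hold one query at a time.

**Theorem 5.** *For all $\epsilon>0$ and $\theta\in(0,1)$ there are $c_0>0$ and counting workloads, with $m=n$ arbitrarily large and $v\le2$, that have the following properties.*

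1. *With uniform weights, the all-zero answers have error at most $Nn^{-1/4}$.*
2. *Let $2\le N\le c_0\log^*n$ and $\delta\le c_0/(N^2\ln N)$. Suppose an $(\epsilon,\delta)$-DP mechanism outputs error bounds $\hat\beta$ for these answers, with $\Pr(\hat\beta_q\ge q^Tx)\ge1-\alpha$ for each $q$ and each $x$ with $N$ records. Then, on some such $x$, the expected fraction of queries with $\hat\beta_q\ge N$ is at least $1-\alpha-\theta$.*

A mechanism that ignores the data, and outputs $N$ with probability $1-\alpha$ and $0$ otherwise, has fraction $1-\alpha$. In this regime no private mechanism improves on it by more than $\theta$.

The queries in Theorem 5 are balls in an expander of large girth. Informative bounds would let us orient the edges of a random walk toward the data. This would give a private threshold learner, contradicting [19]. The construction was suggested by the failure of property A in graphs of large girth [20]. Random graphs have recently been used for a different separation, between online and private learning [21].

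## 5 Limitations and Future Work

MER may take exponential time, and its constants are too large for practical use. Its optimality is minimax over datasets for each workload, so tighter bounds may be possible on a particular dataset or for particularly good answers. The lower bounds in Theorems 3 and 4 choose the weights, and we prove the dichotomy only for simultaneous validity. We do not characterize the classes that admit error bounds under approximate privacy. By the results above, they strictly include the strong Erdős–Hajnal classes and exclude some classes of bounded VC dimension.

## A Proofs

### A.1 The Mechanism

If $L>N$, the output is independent of the data, always correct, and of width less than $L$. This is within the bound of Theorem 2, so assume $L\le N$. Since $L\ge4/\epsilon\ge4g$, we have
$$1\le k\le N,\qquad N/k\le2g\le2L,\qquad N\le2^pL<2N,\qquad p+1\le T. \tag{3}$$

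**Lemma 1.** (Decomposition)

1. *The columns of $M$ have Euclidean norm at most $\Gamma$, and $\Gamma\le\sqrt k$.*
2. *Every column of $R$ has $\|\cdot\|_\mu$-norm at most $\Gamma/\sqrt k$. Also $|R_{qj}|\le b(q)$ and $\|b\|_\mu\le1+\Gamma\sqrt{1+\ln k}$.*
3. *If $Z\subseteq\mathcal X$ and $|Z|\le2N$, then $(U_q,(R_{qj})_{j\in Z})$ takes at most $(3N+1)^v$ values as $q$ ranges over $Q$.*

*Proof.* The nonzero $u_i$ are orthonormal, and $1\ge d_1\ge\dots\ge d_k$. Bessel's inequality gives $\sum_{l\ge i}\langle u_l,a_j\rangle^2\le d_i^2$. Summing over $i$ gives $\sum_lM_{lj}^2\le\Gamma^2\le k$.

Column $j$ of $R$ is the residual of $a_j$ after projection onto $u_1,\dots,u_k$. Its norm is at most $d_k\le\Gamma/\sqrt k$. The bound on $|R_{qj}|$ follows from Cauchy–Schwarz. The bound on $b$ follows from $\sum_q\mu(q)\|U_q\|_2^2\le\sum_{i\le k}1/i$.

Each $u_i$ is a fixed linear combination of $a_{j_1},\dots,a_{j_k}$. The tuple in part 3 is therefore determined by the values of $q$ on $Z\cup\{j_1,\dots,j_k\}$. This set has at most $3N$ points, so the Sauer–Shelah lemma gives the bound. □

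**Proof of Theorem 1.** The quantities $M$, $R$ and $\Pi_r$ do not depend on the data. By Lemma 1 and Proposition 1, the measurement costs $\rho/2$. The score has sensitivity one, because it is a truncated distance from $x$ to a set determined by public values. There are at most $T$ selections, each costing $\epsilon^2/2=\rho/(2T)$. □

We next show that every mechanism must pay for $\Gamma$.

**Lemma 2.** (Optimal Error Bound) $\mathrm{OPT}\ge\Gamma/(28\sqrt\rho)$.

*Proof.* We use Assouad's method. Let $z$ be uniform in $\{0,1\}^k$ and put $x=g\sum_iz_ie_{j_i}$, so that $\|x\|_1\le N$. For a $\rho$-zCDP mechanism $\mathcal M$, let $E_i=\langle u_i,\mathcal M(x)-Qx\rangle$.

Fix all coordinates of $z$ except $z_i$. The two resulting output distributions have KL divergence at most $\rho g^2\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. The two values of $\langle u_i,Qx\rangle$ differ by $gd_i$, so no output has $|E_i|<gd_i/2$ for both. Hence
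$$\Pr(|E_i|\ge gd_i/2)\ge(1-1/\sqrt2)/2>1/7.$$
By the Cauchy–Schwarz and Bessel inequalities,
$$\Gamma\,\mathbb E\|\mathcal M(x)-Qx\|_\mu\ge\sum_id_i\,\mathbb E|E_i|\ge g\Gamma^2/14 .$$
Finally, $g\ge1/(2\sqrt\rho)$. □

**Lemma 3.** (Cells) *Call a nonempty set a cell if the queries cutting it have $\mu$-mass at most $2^{-t}$. There is a distribution $\pi$ on cells with $\Pr_{S\sim\pi}(j\in S)\ge e^{-ht}$ for every $j$. Moreover, every cell has $\|o_S\|_\mu\le1/N$.*

*Proof.* Fix a distribution $\nu$ on $\mathcal X$. Starting from $S_0=\mathcal X$, we construct sets $S_i$ with $\nu(S_i)\ge e^{-hi}$ that are cut by mass at most $2^{-i}$. If $S_i$ is cut by mass zero, keep it. Otherwise apply Definition 1 to $\nu$ conditioned on $S_i$ and to $\mu$ conditioned on the queries cutting $S_i$. Intersect the resulting set with $S_i$ to obtain $S_{i+1}$. A query that cuts the intersection cuts both sets, so both bounds are maintained.

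Thus every $\nu$ gives some cell mass at least $e^{-ht}$. The minimax theorem now provides $\pi$.

If $j,j'$ lie in a cell $S$, then $\|a_j-a_{j'}\|_\mu\le2^{-t/2}$. The Cauchy–Schwarz and Bessel inequalities give
$$o_S(q)\le\mathbf 1[q\text{ cuts }S]+2^{-t/2}\Big(\sum_iu_i(q)^2\Big)^{1/2}.$$
Hence $\|o_S\|_\mu\le(1+\sqrt k)2^{-t/2}\le1/N$, because $2^{t/2}\ge2N^{3/2}$. □

**Proposition 2** (Empirical Bernstein Inequality; [22, Theorem 1])**.** *Let $X_1,\dots,X_r$ be i.i.d. in an interval of length $J$, with sample mean $\bar X$, and let $V=\frac1r\sum_i(X_i-\bar X)^2$. With probability at least $1-3e^{-\lambda}$, we have $|\bar X-\mathbb EX_1|\le\sqrt{2V\lambda/r}+3J\lambda/r$.*

**Lemma 4.** (Covering) *Let $z\in\mathbb Z^{\mathcal X}$ satisfy $\|z\|_1\le rL\le2N$. A band drawn from $\Pi_r$ covers $z$ with probability at least $(e^{-ht}/3)^r$.*

*Proof.* Write $z$ as a sum of exactly $rL$ terms $\tau e_y$ with $\tau\in\{-1,0,1\}$. Sample $r$ of these terms $\tau_ie_{y_i}$ uniformly with replacement, and put $X_i(q)=\tau_iR_{qy_i}$. Then $|X_i(q)|\le b(q)$ and $\mathbb EX_i(q)=(Rz)(q)/(rL)$. By Proposition 2, each entry of the inequality
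$$\Big|Rz-L\sum_iX_i\Big|\le L\Big(\sqrt{2\lambda\textstyle\sum_iX_i^2}+6\lambda b\Big) \tag{4}$$
fails with probability at most $3e^{-\lambda}$. By Lemma 1(3), there are at most $(3N+1)^v$ distinct failure events. Their total probability is less than one, so we may fix a sample that satisfies (4) for every query.

With probability at least $(e^{-ht}/3)^r$, the draw from $\Pi_r$ has $\sigma_i=\tau_i$ and $y_i\in S_i$ for all $i$. In that case $|X_i-\sigma_if_i|\le o_{S_i}$. Therefore
$$\Big|L\sum_iX_i-c\Big|\le L\sum_io_{S_i},\qquad\sqrt{\textstyle\sum_iX_i^2}\le\sqrt{\textstyle\sum_if_i^2}+\sum_io_{S_i}.$$
Together with (4), these give $|Rz-c|\le w$. □

**Proof of Theorem 2.** *Validity.* We maintain the following invariant: before round $r$, the band $B$ covers $x-z$ for some integer vector $z$ with $\|z\|_1\le rL$. By (3), it holds initially with $z=x$.

If $B'$ covers $z$, then $\mathrm{dist}(x,B+B')=0$. By Lemma 4, the normalizing constant of the selection is thus at least $(e^{-ht}/3)^r$. Consequently
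$$\Pr\big(\mathrm{dist}(x,B+B')>rL/2\big)\le e^{-\epsilon rL/4}(3e^{ht})^r\le\Big(\frac\alpha{2T}\Big)^r\le\frac\alpha{2T}.$$
Since $rL/2<N$, a score of at most $rL/2$ is attained by an actual vector, and the invariant passes to the next round.

So with probability at least $1-\alpha/2$, the final band covers $x-z$ with $\|z\|_1\le L/2$. By Lemma 1(2), this implies $|Rx-c|\le w+Lb$.

The variable $U_q(\tilde y-Mx)$ is a centered Gaussian with standard deviation at most $b(q)/\sqrt\rho$. Its absolute value exceeds $\sqrt{2\lambda/\rho}\,b(q)$ with probability at most $2e^{-\lambda}$. A union bound over the distinct values of $U_q$ costs at most $\alpha/2$. Since $Qx=UMx+Rx$, validity follows.

*Width.* By (3), every round has $r\le2N/L\le\min\{4k,N\}$. By Lemmas 1 and 3, every band of the form (2) then satisfies
$$\|w\|_\mu\le L\big(\sqrt{8\lambda}\,\Gamma+6\lambda\|b\|_\mu+1+\sqrt{2\lambda}\big).$$
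Put $\ell=\ln(N/\alpha)$. Summing over the rounds and using $\rho^{-1/2}\le L$, the width is $O(TL\lambda\sqrt\ell\,(1+\Gamma))$. Here
$$T=O(\ell),\qquad L=O\big((h+1)\ell^{3/2}/\sqrt\rho\big),\qquad\lambda=O((v+1)\ell).$$
The width is therefore $O((h+1)(v+1)\ell^4(1+\Gamma)/\sqrt\rho)$. Lemma 2 gives $\Gamma/\sqrt\rho\le28\,\mathrm{OPT}$. Also $\Gamma^2\le k\le2N\sqrt\rho$, so $\Gamma/\sqrt\rho\le\sqrt{2N}\rho^{-1/4}$.

*Real workloads.* Boolean entries were used only in Lemma 1(3) and Lemma 3. The first holds with $v=\ln m$, because there are only $m$ queries. The second holds with $h=\ln n$ and $\pi$ uniform on singletons, for which $o_S=0$. □

### A.2 Lower Bounds under zCDP

The first lemma is a packing argument in the style of [8].

**Lemma 5.** (Packing) *Let $\eta,\kappa\in(0,1)$. Suppose $\nu(S)\le\kappa$ whenever the queries that are constant on $S$ have $\mu$-mass at least $\eta$. Call an output good for $j$ if all its intervals are correct on $Ne_j$ and its nonvacuous intervals have mass at least $\eta$. Then every $\rho$-zCDP mechanism has some $j$ with*
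$$\Pr(\mathcal M(Ne_j)\text{ is good for }j)\le\frac{\rho N^2+\ln2}{\ln(1/\kappa)}.$$

*Proof.* Fix an output, and let $S$ be the set of $j$ for which it is good. A nonvacuous interval cannot contain both $0$ and $N$, so its query is constant on $S$. Hence $\nu(S)\le\kappa$.

Draw $j\sim\nu$. The output $\mathcal M(0)$ is good for $j$ with probability at most $\kappa$. By Proposition 1(4), the KL divergence of $(j,\mathcal M(Ne_j))$ from $(j,\mathcal M(0))$ is at most $\rho N^2$. Let $s$ be the probability that $\mathcal M(Ne_j)$ is good for $j$. Data processing gives $s\ln(1/\kappa)-\ln2\le\rho N^2$, and some $j$ does no better than this average. □

**Proof of Theorem 3.** Suppose $h\ge20N^2$. By Definition 1, some $\mu,\nu$ satisfy the hypothesis of Lemma 5 with $\eta=1/2$ and $\kappa=e^{-19N^2}$. For some $j$, a good output then has probability below $0.1$. By validity, with probability at least $0.8$ the vacuous intervals have mass at least $1/2$. The expected width is at least $0.8N/\sqrt2$.

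Now suppose $v\ge2NK$, where $K=640N^2$. Label the points of a shattered set by $(a,i,\xi)\in[N]\times[K]\times\{0,1\}$. For each $z\in\{0,1\}^{N\times K}$, choose a query with $q_z(a,i,\xi)=\mathbf 1[\xi=z_{ai}]$. Let $\mu$ be uniform on these queries. Clip all interval endpoints to $[0,N]$, which preserves validity and does not increase width.

Draw $z$ uniformly. In hybrid $s\in\{0,\dots,N\}$, record $a$ is $(a,i_a,\xi_a)$, where $i_a$ is uniform. We take $\xi_a=z_{ai_a}$ for $a\le s$, and an independent uniform bit otherwise.

To compare hybrids $a-1$ and $a$, condition on the other records and the other rows of $z$. These are independent of row $a$ of $z$. Let $P_0$ be the output distribution with record $a$ removed. Let $p_{i,\xi}$ be the density, relative to $P_0$, of the output when that record is $(a,i,\xi)$. The Rényi bound of order two gives $\|p_{i,\xi}-1\|^2_{L^2(P_0)}\le e^2-1$.

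Given $z$, the output densities in the two hybrids differ by
$$\frac1{2K}\sum_i(2z_{ai}-1)(p_{i,1}-p_{i,0}).$$
The signs are independent, so the expected squared $L^2(P_0)$-norm of this difference is at most $(e^2-1)/K$. Summing over $a$, the laws of $(z,\text{output})$ in hybrids $0$ and $N$ are within total variation distance $\frac N2\sqrt{(e^2-1)/K}\le0.05$.

In hybrid $N$ we have $q_z^Tx=N$, so the upper endpoint of $I_{q_z}$ equals $N$ with probability at least $0.9$. Its expectation in hybrid $0$ is therefore at least $0.85N$. In hybrid $0$ we have $\mathbb E\,q_z^Tx=N/2$, so validity bounds the expected lower endpoint by $0.6N$. In that hybrid $z$ is independent of the dataset and the output. Hence $\mathbb E\sum_q\mu(q)|I_q|\ge N/4$, and the width is at least this mean length. □

**Proof of Theorem 4.** Suppose the property holds with constant $\kappa$. By Theorem 2, it suffices to bound $h$ and $v$ in terms of $\kappa$.

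Repeat the intersection argument of Lemma 3, using Definition 2 at each step. This gives sets of $\nu$-mass at least $\kappa^i$ that are cut by mass at most $(1-\kappa)^i$. Taking $i=\lceil1/\kappa\rceil$ shows that $h\le\lceil1/\kappa\rceil\ln(1/\kappa)$.

If $v\ge2^s$, the workload contains the $2^s\times2^s$ matrix of inner products modulo two. By Lindsey's lemma, its constant submatrices have at most $2^s$ entries. Taking uniform distributions on its rows and columns gives $\kappa^2\le2^{-s}$. Thus $v<2/\kappa^2$.

Suppose instead that the property fails. Choose $\kappa\le\eta/2$ so small that $(\rho N^2+\ln2)/\ln(1/\kappa)\le\eta$. Take a workload and $\mu,\nu$ that violate Definition 2 for this $\kappa$. If queries of mass at least $\eta$ are constant on a nonempty set $S$, then queries of mass at least $\kappa$ take the same value there. Hence $\nu(S)<\kappa$. Lemma 5 and $\alpha$-validity give the claim. □

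### A.3 The Lower Bound under Approximate Privacy

We use three published results. In the last two, neighboring inputs differ by replacing one element.

**Proposition 3** (Ramanujan Graphs; [23])**.** *For each prime $P\equiv1\pmod4$, there are $(P+1)$-regular graphs with arbitrarily many vertices $n$ and girth at least $\frac23\log_Pn$, whose random walk matrix has norm at most $\zeta=2\sqrt P/(P+1)$ on functions of mean zero.*

**Proposition 4** (Thresholds; [19, Theorem 1])**.** *There is $c_1>0$ such that the following holds. Suppose a possibly improper learner for thresholds on $s$ points uses $N'$ examples and has error at most $1/16$ with probability at least $15/16$. If it is $(0.1,c_1/(N'^2\log N'))$-DP, then $N'=\Omega(\log^*s)$.*

**Proposition 5** (Subsampling; [24])**.** *Running an $(\epsilon',\delta')$-DP algorithm on a uniformly random $1/C_1$ fraction of the inputs is $((e^{\epsilon'}-1)/C_1,\ \delta'/C_1)$-DP.*

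**Proof of Theorem 5.** Let $K=\lceil14/\theta\rceil$, and fix $P$ so large that $K\zeta^2/\theta^2+\zeta\le2^{-10}$. Take a sufficiently large graph from Proposition 3, with walk matrix $A$, and let $s=\lfloor\frac18\log_Pn\rfloor$. The domain is the vertex set. The queries are the balls of radius $s$, indexed by their centers, and $\mu$ is uniform.

Each record lies in at most $2P^s\le\sqrt n$ balls. Each column therefore has norm at most $n^{-1/4}$, which proves the first property.

*VC dimension.* Suppose three points lie in a ball centered at $y$. The girth exceeds $4s+1$, so the vertices within distance $2s$ of $y$ induce a tree. This tree contains every path of length at most $s$ that starts at one of the three points.

Let $o$ be the median of the three points in the tree, and name them $y_1,y_2,y_3$ with $y_1$ closest to $o$. From any vertex of the tree, the path to $y_2$ or the path to $y_3$ passes through $o$. So every ball of radius $s$ containing $y_2$ and $y_3$ also contains $y_1$. Hence $v\le2$.

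Now let $H=\{y:\hat\beta_y\ge N\}$. Suppose, for a contradiction, that $\mathbb E\mu(H)<1-\alpha-\theta$ on every dataset with $N$ records. We build a threshold learner in four steps.

*Step 1: a small set near the data.* Put $H'=\{y:(A\mathbf 1_H)(y)-\mu(H)\ge\theta/2\}$. Since $\|A\mathbf 1_H-\mu(H)\|_\mu^2\le\zeta^2/4$, we always have $\mu(H')\le\zeta^2/\theta^2$.

Call $y$ *central* if all records lie within distance $s-1$ of it. Each neighbor of a central vertex has true answer $N$, so it belongs to $H$ with probability at least $1-\alpha$. Thus $(A\mathbf 1_H)(y)-\mu(H)$ has mean at least $\theta$ and is at most one. It follows that $\Pr(y\in H')\ge\theta/2$.

Run the mechanism $K$ times independently, and let $H^*$ be the union of the resulting sets $H'$. Each central vertex lies outside $H^*$ with probability at most $e^{-7}<2^{-10}$. Moreover, $\mu(H^*)+\zeta\le2^{-10}$ always.

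*Step 2: an ordering of the vertices.* Every nonempty $Y\subseteq H^*$ satisfies $\langle\mathbf 1_Y,A\mathbf 1_Y\rangle\le\mu(Y)(\mu(Y)+\zeta)$. So some vertex of $Y$ has at most a $2^{-10}$ fraction of its neighbors in $Y$.

List the vertices outside $H^*$ first. Then repeatedly remove such a vertex from what remains of $H^*$ and append it to the list. Each vertex of $H^*$ now comes after all but a $2^{-10}$ fraction of its neighbors.

*Step 3: locating points on a line.* Given $t_1,\dots,t_N\in[s]$, draw a stationary random walk $\gamma_1,\dots,\gamma_s$. Apply Steps 1 and 2 to the records $\gamma_{t_1},\dots,\gamma_{t_N}$. Every vertex of the walk is central. For $i\in[s-1]$, output $\phi(i)=1$ if $\gamma_i$ comes after $\gamma_{i+1}$ in the list, and $\phi(i)=0$ otherwise.

If $i\ge\max_at_a$, the dataset is determined by $\gamma_1,\dots,\gamma_i$. Conditional on these vertices and on the outputs of the mechanism, $\gamma_{i+1}$ is a uniform neighbor of $\gamma_i$. Therefore
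$$\Pr(\phi(i)=0)\le\Pr(\gamma_i\notin H^*)+2^{-10}\le2^{-9}.$$
If $i<\min_at_a$, the same argument for the reversed walk gives $\Pr(\phi(i)=1)\le2^{-9}$.

For each fixed walk, replacing one $t_a$ replaces at most one record. By group privacy and composition, this procedure is $(2K\epsilon,K(1+e^\epsilon)\delta)$-DP.

*Step 4: learning thresholds.* Let $C_1=\lceil10e^{2K\epsilon}\rceil$, $N_1=C_1N$ and $N'=2^9N_1$. The learner receives $N'$ i.i.d. examples from $[s-1]$, labeled by $\mathbf 1[i\ge\tau]$. It replaces each negative example by the point $s$ and keeps the $N_1$ smallest points. It then runs Step 3 on $N$ of them, chosen without replacement, and outputs $\phi$.

Changing one example replaces at most one kept point. By Proposition 5, the learner is $(0.1,O(\delta))$-DP, with constants depending only on $\epsilon$ and $\theta$.

A negative test point is smaller than every kept point. A positive test point is at least as large as every kept point, unless fewer than $N_1$ positive examples are less than or equal to it. Among any $N'+1$ labeled points, at most $N_1$ are exceptional in this way relative to the others. By exchangeability, the test point is exceptional with probability less than $2^{-9}$.

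By Step 3, the expected error of $\phi$ is at most $2^{-8}$. By Markov's inequality, the error exceeds $1/16$ with probability at most $1/16$. For sufficiently small $c_0$, Proposition 4 applies and gives $N'=\Omega(\log^*(s-1))=\Omega(\log^*n)$. Since $N'=2^9C_1N$, this contradicts $N\le c_0\log^*n$ when $c_0$ is small enough. □

## B Workload Descriptions

**Range queries and marginals.** An $s$-dimensional range query on $D$ ordered attributes restricts at most $s$ of them to intervals. Marginal queries are the special case in which the intervals are single values. These queries are boxes, so $v\le2D$. We show that $h\le D\ln(4s)$.

Place each endpoint of a query in a gap between consecutive attribute values, and give it the weight of that query. Let $\omega_i$ be the total weight on attribute $i$, so that $\sum_i\omega_i\le2s$. Splitting at quantile gaps divides attribute $i$ into at most $4s$ intervals, each with interior weight at most $\omega_i/(4s)$.

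A query cuts a product of these intervals only if one of its endpoints is interior to the corresponding interval. Each product is therefore cut by mass at most $1/2$. There are at most $(4s)^D$ products, so one of them has $\nu$-mass at least $(4s)^{-D}$.

**Semi-algebraic queries.** Suppose membership is given by a fixed Boolean combination of polynomial inequalities in the record and the query parameters. Halfspaces, balls and simplices in fixed dimension are examples. Such classes satisfy Definition 2 for uniform distributions [9]. Rational weights follow by repeating points, using a dummy coordinate to distinguish the copies. Real weights follow by taking limits, since a workload has finitely many submatrices. The first case of Theorem 4 therefore applies to all these classes.

**Lines over finite fields.** A projective plane of order $P$ has $n=P^2+P+1$ points and equally many lines. Each point lies on $P+1$ lines, so with uniform weights each column has norm at most $1/\sqrt P$. The second singular value of the incidence matrix is $\sqrt P$.

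For uniform $\mu$ and $\nu$, the expander mixing lemma gives $\mu(G)\nu(S)\le1/P$ for every all-zero submatrix. An all-one submatrix has at most $P+1$ entries. These workloads therefore violate Definition 2 for every $\kappa>1/\sqrt P$.
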